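\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hm}{h_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hf}{\tfrac12}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Minimax estimation of the global regularity of an It\^o multifractional Brownian motion without smoothness of the Hurst function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

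\begin{abstract}
We study the estimation of the global regularity $\hm$ of an It\^o multifractional Brownian motion from $n$ equidistant observations. The Hurst function and the volatility are predictable processes with known bounds and need not be continuous. We assume a lower bound $F(\eps)$ on the volatility weighted share of time that the Hurst function spends within $\eps$ of $\hm$. We determine the local minimax risk, with its exact constant, around every interior value of $\hm$ lying more than $1/4$ below the upper bound of the Hurst function. For polynomial $F$ it has order $(\ln\ln n/\ln n)^2$. If the minimum has a positive share and is separated from the other values by a gap $\gamma<1/4$, the rate is polynomial and we find its exponent. In both problems the Hurst function can resonate with the sampling grid. This reduces the effective sample size to $n^{\Theta}$, where $\Theta<1$ is given by an obstacle problem. Drawing the mesh at random restores $\Theta=1$.
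\end{abstract}

\noindent{\bf Keywords:} aliasing, Hurst function, minimax risk, multifractional Brownian motion, quadratic variation

\section{Introduction}

Since the work of Mandelbrot and van Ness \cite{MvN}, fractional Brownian motion (fBm) has been the reference model for signals of prescribed roughness. For $H\in(0,1)$ it can be written as
\[
B^H_t=\int_\R\big(g_H(t-s)-g_H(-s)\big)\,dW_s,\qquad g_H(u):=c_H\,u^{H-1/2}\,\mathbf 1_{\{u>0\}},
\]
where $W$ is a two-sided Brownian motion and the smooth positive function $H\mapsto c_H$ is chosen so that $\E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. The roughness of an fBm is the same at all times, and multifractional Brownian motion (mBm) was designed to let it vary. The classical construction \cite{PL,BJR} replaces $H$ by a function $h(t)$. Its paths are in general no smoother than $h$, so that $\min h$ describes their regularity only when $h$ is regular enough. The following version, studied in \cite{AEH,LMS}, does not have this defect.

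\begin{defi}
Fix $0<H_-<H_+<1$ and $K\ge1$. A pair $(h,\sigma)$ of processes indexed by $(-\infty,1]$ is admissible if it is predictable, in a filtration for which $W$ is a Brownian motion, and if $H_-\le h\le H_+$ and $|\sigma|\le K$. The associated It\^o mBm and its minimal exponent are
\[
X_t:=\int_{-\infty}^1\sigma_s\big(g_{h_s}(t-s)-g_{h_s}(-s)\big)\,dW_s,\quad t\in[0,1],\qquad \hm:=\operatorname*{ess\,inf}_{s\le1}h_s .
\]
\end{defi}

Lebovits and Podolskij \cite{LP} proposed to estimate $\hm$ without estimating $h$, by comparing the global quadratic variations of the path at two frequencies. For the classical mBm they proved consistency when $h$ is $C^2$ and attains its minimum on finitely many intervals and points, with finite order of contact if there are only points. In the latter case they found a bias of order $1/\ln n$. They left the question of rates open. The rate theory developed before and since \cite{BS,SH,MW} concerns local estimators of $h$, and it requires $h$ to be H\"older continuous. Yet the attraction of a global statistic is that it does not need $h$ to be nearly constant on any window. This raises the question of how well $\hm$ can be estimated when $h$ has no smoothness at all.

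We answer this question for the It\^o mBm observed at the times $i/n$. Suppose that $h$ spends at least a share $F(\eps)$ of the time, weighted by $\sigma^2$, within $\eps$ of $\hm$. We show that, locally around any value $H\in(H_-,H_+-1/4)$ of $\hm$, the minimax risk is asymptotically
\[
\min_{\eps}\bigg\{\frac\eps2+\frac{\arcosh^2\big(F(\eps)^{-1/2}\big)}{\Theta^2\ln^2n}\bigg\}.
\]
It is attained by recentring an estimator which does not depend on $F$ and uses only global quadratic variations, now at all lags. If moreover $F$ is constant and $h$ avoids $(\hm,\hm+\gamma)$, with $0<\gamma<1/4$, the local minimax rate is $n^{-\Theta\sqrt{2\gamma(1-2\gamma)}+o(1)}$.

The number $\Theta=\Theta(H,\gamma)$, with $\gamma=0$ in the first formula, is defined by an obstacle problem and lies strictly between $0$ and $1$. It measures the information lost because $h$ may oscillate in step with the sampling times. The loss disappears if the mesh is drawn at random between $1/n$ and $2/n$. In the gap case a random mesh therefore beats the regular grid by a power of $n$, although it uses no more observations.

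Section 2 describes the estimator and states the results. Section 3 contains the proofs.

\section{Background and main results}

\subsection{Basic properties and earlier methods}

A value that $h$ approaches only on an arbitrarily small set cannot be detected, so some condition is needed. We call \emph{profile} a nondecreasing right-continuous function $F:[0,1]\to[0,1)$ which is positive on $(0,1]$.

\medskip\noindent
$(\mathscr M_F)$\quad Almost surely $\int_0^1\sigma_s^2\,ds\ge K^{-2}$ and, for all $\eps\in[0,1]$,
\[
\int_0^1\sigma_s^2\,\mathbf 1_{\{h_s\le\hm+\eps\}}\,ds\ \ge\ F(\eps)\int_0^1\sigma_s^2\,ds .
\]

This condition puts no restriction on the order in which $h$ takes its values on $[0,1]$. The two cases of \cite{LP} correspond to $F(0)>0$, for a minimum attained on an interval, and to $F(\eps)=c\eps^{1/p}$, for an isolated minimum of order $p$.

\begin{prop}\label{reg}
Under $(\mathscr M_F)$ the process $X$ has a continuous version, and almost surely $\sup\{\beta:X\in C^\beta([0,1])\}=\hm$.
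\end{prop}

For H\"older continuous parameters, local methods are available. Shen and Hsing \cite{SH} found minimax rates for smooth Hurst functions of the classical mBm. Mies and Wilkens \cite{MW} estimate $h_t$ in the It\^o model at the rate $n^{-\beta/(2\beta+1)}$ when $(h,\sigma)$ is $\beta$-H\"older. A pathwise approach to roughness is developed in \cite{CD}, and finite sums of fractional processes with constant parameters are treated in \cite{MP}. To our knowledge, no rate and no lower bound was known under $(\mathscr M_F)$ alone.

\subsection{Estimation of the global regularity parameter $\hm$}

We observe $X_{i/N}$ for $0\le i\le N$. On the \emph{regular grid} $N=n$. For the \emph{random mesh}, $N$ is uniform on the real interval $[n/2,n]$, is independent of everything else, and is observed. For an integer $k\ge1$ we always write $\delta:=k/N$. Our statistics are
\[
V_k:=\frac1N\sum_{2k\le i\le N}\Big(X_{\frac iN}-2X_{\frac{i-k}N}+X_{\frac{i-2k}N}\Big)^2,\qquad D_k:=V_{2k}-V_k .
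\]
Put $\psi_{H,\delta}(u):=g_H(u)-2g_H(u-\delta)+g_H(u-2\delta)$ and $a(H):=(4^H-1)(4-4^H)$, and define
\[
A_k(h,\sigma):=\int_0^1\frac{\sigma_s^2}{N}\sum_{i\in\Z}\big(\psi^2_{h_s,2\delta}-\psi^2_{h_s,\delta}\big)\Big(\frac iN-s\Big)\,ds,\qquad
A_k^\circ(h,\sigma):=\int_0^1\sigma_s^2\,a(h_s)\,\delta^{2h_s}\,ds .
\]

\begin{prop}\label{approx}
On the regular grid, with probability tending to one uniformly over all admissible pairs,
\begin{equation}\label{good}
|D_k-A_k(h,\sigma)|<\delta^{2\hm+1/2}\ln^2n\qquad\text{for all }1\le k\le N/4 .
\end{equation}
For the random mesh the same holds with $A_k^\circ$ in place of $A_k$.
\end{prop}

We say that $x\in[H_-,H_+]$ is \emph{accepted} if there are Borel functions $h':[0,1]\to[x,H_+]$ and $\sigma':[0,1]\to[0,K]$ such that
\begin{equation}\label{acc}
|D_k-A_k(h',\sigma')|<\delta^{2x+1/2}\ln^2n\qquad\text{for all }1\le k\le N/4 .
\end{equation}
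For the random mesh we use $A_k^\circ$ instead. The estimator $\widehat h_n$ is the supremum of the accepted values, or $H_-$ if there is none. The estimator $\widehat h_n^\gamma$ is defined in the same way, except that $h'$ must avoid $(x,x+\gamma)$. Both are measurable, since \eqref{acc} is an open condition on the data. On the event \eqref{good} the value $\hm$ is accepted. Hence $\widehat h_n$ is an upper confidence bound for $\hm$ over all admissible pairs.

We now define $\Theta$. For $0\le\gamma<1/4$ let
\[
b:=\hf-2\gamma,\qquad v(u):=\sqrt{u^2-b^2},\qquad v_*:=v(\hf)=\sqrt{2\gamma(1-2\gamma)} .
\]
For a positive measure $\omega$ on $[1/2,\infty)$ consider its Green potential in the right half-plane and its cost,
\[
U^\omega(v):=\int\ln\Big|\frac{w+v}{w-v}\Big|\,\omega(dw),\qquad
J(\omega):=\begin{cases}U^\omega(v_*)/v_*&\text{if }\gamma>0,\\ 2\int w^{-1}\omega(dw)&\text{if }\gamma=0.\end{cases}
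\]
We set $\Theta(H,\gamma):=1-\inf J(\omega)$, where the infimum runs over all $\omega$ such that
\begin{equation}\label{obst}
U^\omega\big(v(\hf+\tau-y)\big)\ \ge\ v(\hf+\tau-y)-(\tau+y)
\end{equation}
for every $y\in[\gamma,1/4]$ and every $\tau=H+\hf+r$, $r=0,1,2,\dots$

\begin{prop}\label{theta}
For all $H\in(0,1)$ and $\gamma\in[0,1/4)$ we have $0<\Theta(H,\gamma)<1$. Moreover $\Theta(H,0)\ge1-2/\pi$.
\end{prop}

Fix $\alpha\in(0,1/2)$. The minimax risk over a class $\mathcal C$ of admissible pairs is
\[
\mathcal R_n(\mathcal C):=\inf\Big\{r>0:\ \inf_{\widetilde h}\,\sup_{\mathcal C}\,\PP\big(|\widetilde h-\hm|>r\big)\le\alpha\Big\},
\]
where $\widetilde h$ ranges over all measurable functions of the observations. Let $\mathcal C(F,H,\eta)$ be the class of admissible pairs which satisfy $(\mathscr M_F)$ and $|\hm-H|\le\eta$ almost surely. Put
\begin{equation}\label{rho}
L(\eps):=\arcosh\big(F(\eps)^{-1/2}\big),\qquad
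\rho_n(F,\vt):=\min_{0\le\eps\le1}\Big\{\frac\eps2+\frac{L(\eps)^2}{\vt^2\ln^2n}\Big\}.
\end{equation}
The minimum exists because $L$ is lower semicontinuous, and $\rho_n(F,\vt)\to0$. The following theorem is our main result.

\begin{theo}\label{main}
Consider the regular grid and a profile $F$.
\begin{itemize}
\item[(i)] Let $H\in[H_-,H_+]$ and $0<\vt<\Theta(H,0)$. There is $\eta>0$, independent of $F$, such that uniformly over $\mathcal C(F,H,\eta)$
\[
\PP\big(\hm\le\widehat h_n\le\hm+2\rho_n(F,\vt)\big)\to1 .
\]
\item[(ii)] Let $H_-<H<H_+-1/4$, $\vt>\Theta(H,0)$ and $\eta>0$. Then $\mathcal R_n(\mathcal C(F,H,\eta))\ge\rho_n(F,\vt)$ for large $n$. This remains true if the class is restricted to $\sigma\equiv1$ and to deterministic continuous $h$.
\end{itemize}
In particular, for $H_-<H<H_+-1/4$,
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \bigg|\frac{\mathcal R_n(\mathcal C(F,H,\eta))}{\rho_n(F,\Theta(H,0))}-1\bigg|=0 .
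\]
\end{theo}

The last assertion follows by using the estimator $\widehat h_n-\rho_n(F,\vt)$, since $1\le\rho_n(F,\vt)/\rho_n(F,\vt')\le(\vt'/\vt)^2$ for $\vt\le\vt'$.

\begin{rem}\label{ex}
For the two kinds of minima considered in \cite{LP}, formula \eqref{rho} gives
\[
\rho_n(F,\vt)\sim\Big(\frac{\ln\ln n}{p\,\vt\ln n}\Big)^2\ \text{ if }F(\eps)\sim c\eps^{1/p},\qquad
\rho_n(F,\vt)\sim\Big(\frac{L(0)}{\vt\ln n}\Big)^2\ \text{ if }F(0)>0 .
\]
So the attainable error is essentially the square of the bias $1/\ln n$ of the ratio statistic. This is the same gain as that of the Lanczos method over the power method for an extreme eigenvalue \cite{KW}. \qed
\end{rem}

Polynomial rates are possible when the minimum is an isolated value. For $f\in(0,1)$ and $0<\gamma<1/4$, let $\mathcal G(f,\gamma,H,\eta)$ consist of the pairs in $\mathcal C(F,H,\eta)$, with $F\equiv f$, such that almost surely $h_s\notin(\hm,\hm+\gamma)$ for almost every $s\in[0,1]$.

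\begin{theo}\label{gap}
Consider the regular grid, $f\in(0,1)$ and $0<\gamma<1/4$.
\begin{itemize}
\item[(i)] Let $H\in[H_-,H_+]$ and $0<\vt<\Theta(H,\gamma)$. There is $\eta>0$ such that uniformly over $\mathcal G(f,\gamma,H,\eta)$
\[
\PP\big(\hm\le\widehat h^\gamma_n\le\hm+n^{-\vt v_*}\big)\to1 .
\]
\item[(ii)] Let $H_-<H<H_+-1/4$, $\vt>\Theta(H,\gamma)$ and $\eta>0$. Then $\mathcal R_n(\mathcal G(f,\gamma,H,\eta))\ge n^{-\vt v_*}$ for large $n$, even if the class is restricted to $\sigma\equiv1$ and deterministic $h$.
\end{itemize}
\end{theo}

\begin{theo}\label{rand}
For the random mesh, Theorems \ref{main} and \ref{gap} hold with $\Theta$ replaced by $1$. The lower bounds with $\Theta=1$ hold for every deterministic or random set of observation times $0=t_0<t_1<\dots\le1$ which is independent of $X$ and has spacings at least $1/n$.
\end{theo}

Thus the random mesh is asymptotically optimal among these designs. By Proposition \ref{theta} the regular grid is not. It loses a factor $\Theta^{-2}$ in the examples of Remark \ref{ex}, and a power of $n$ in the gap case.

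\begin{rem}
We have no closed form for $\Theta$. For $H\ge H_+-1/4$ we prove only the upper bounds, and we make no claim about the classical mBm. The least favourable Hurst functions oscillate faster as $n$ grows, so there is no conflict with the polynomial rates over H\"older balls. \qed
\end{rem}

\begin{rem}
Several ideas in the proofs are borrowed. Deriving least favourable pairs from a dual approximation problem is a standard device \cite{DL,LNS}. Our comparison of Gaussian laws is a quantitative form of the spectral argument behind the threshold $1/4$ for sums of fBms \cite{vZ}. Fitting positive measures to noisy Laplace transforms is used in lattice field theory \cite{La}. Lemma \ref{faber} adapts the construction of Faber polynomials. A random number of nodes is a known remedy for aliasing in numerical integration \cite{KKNU}. \qed
\end{rem}

\section{Proofs}

The letters $c$ and $C$ stand for positive constants which may depend on the fixed parameters, but not on $n$, $k$ or $(h,\sigma)$. The terms $o(1)$ and $O(\cdot)$ are uniform in the same sense, and $n$ is always large. The total variation norm of a measure $m$ is $\|m\|$.

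\subsection{Proof of Propositions \ref{reg}, \ref{approx} and \ref{theta}}

\subsubsection{The resonance terms}

For real $\xi\ne0$ define
\[
\chi_H(\xi):=2c_H^2\Big(\Gamma(2H)(\ii\xi)^{-2H}-(\ii\xi)^{-H-1/2}\int_0^\infty y^{H-1/2}\Big(1+\frac y{\ii\xi}\Big)^{H-1/2}e^{-y}\,dy\Big).
\]
If $\delta>0$ and $\xi\delta\in2\pi\Z\setminus\{0\}$, then
\begin{equation}\label{four}
\int_\R\big(g_H(u+\delta)-g_H(u)\big)^2e^{-\ii\xi u}\,du=\delta^{2H}\chi_H(\xi\delta).
\end{equation}
To see this, replace $\ii\xi$ by $z>0$ and expand the square. The integral equals $c_H^2$ times
\[
(e^{z\delta}+1)\Gamma(2H)z^{-2H}-2z^{-H-1/2}\delta^{H-1/2}\int_0^\infty y^{H-1/2}\Big(1+\frac y{z\delta}\Big)^{H-1/2}e^{-y}\,dy .
\]
Now continue analytically to $\re z>0$ and let $z\to\ii\xi$.

Since $|1+\zeta|\ge1$ for imaginary $\zeta$, Taylor's formula gives, for every integer $R\ge3$ and $|\xi|\ge1$,
\begin{equation}\label{exp}
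\frac{\chi_H(\xi)}{2c_H^2}=\Gamma(2H)(\ii\xi)^{-2H}-\sum_{r<R}\binom{H-\frac12}{r}\Gamma(H+\hf+r)(\ii\xi)^{-H-1/2-r}+O(|\xi|^{-R}).
\end{equation}
The remainder estimate is uniform in $H\in[H_-,H_+]$, and it persists after up to three applications of $\xi\partial_\xi$.

For fixed $H$, the function $s\mapsto N^{-1}\sum_i\psi_{H,\delta}^2(i/N-s)$ has period $1/N$. The coefficient of $e^{-2\pi\ii jNs}$ in its Fourier series is $\int\psi^2_{H,\delta}(u)e^{-2\pi\ii jNu}du$. By \eqref{four} and the identity $(x-y)^2=2x^2+2y^2-(x+y)^2$, this equals $\delta^{2H}(4\chi_H(2\pi jk)-4^H\chi_H(4\pi jk))$ for $j\neq0$, and $\delta^{2H}(4-4^H)$ for $j=0$. Therefore
\begin{equation}\label{series}
A_k=A_k^\circ+\sum_{j\ne0}\int_0^1\sigma_s^2\,\delta^{2h_s}\phi_{h_s}(2\pi jk)\,e^{-2\pi\ii jNs}\,ds,
\end{equation}
where $\phi_H(\xi):=-4\chi_H(\xi)+5\cdot4^H\chi_H(2\xi)-16^H\chi_H(4\xi)$. The term $(\ii\xi)^{-2H}$ cancels in $\phi_H$, so that
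\begin{equation}\label{decay}
|\phi_H(\xi)|+|\partial_H\phi_H(\xi)|\le C|\xi|^{-\beta_0}\quad\text{for }|\xi|\ge1,\qquad\beta_0:=(1+H_-)/2>1/2 .
\end{equation}
By \eqref{decay} the Fourier series converges in $L^2(ds;W^{1,2}[H_-,H_+])$, hence in $L^2(ds;C[H_-,H_+])$. This justifies the substitution $H=h_s$ in \eqref{series}.

The same argument applies to each remaining term of \eqref{exp}. If $h\ge x$, we obtain
\begin{equation}\label{reson}
A_k=A_k^\circ+\sum_{r<R}\int_0^1\sigma_s^2\,\delta^{2h_s}k^{-h_s-1/2-r}Z_r(h_s,Ns)\,ds+O(\delta^{2x}k^{-R}).
\end{equation}
Here $Z_r(H,\cdot)$ is real, has period one and does not depend on $k$, and $\sup_H|Z_r(H,\cdot)|\in L^2(0,1)$.

\subsubsection{Proof of Proposition \ref{approx}}

We condition on $N$ and first assume that $h\ge x$ for a deterministic $x$. The envelope $\Psi:=\sup_{H\in[H_-,H_+]}|\psi_{H,1}|$ lies in $L^2$, vanishes on $(-\infty,0]$, and is $O(u^{-3/2})$ for $u\ge3$. Hence, for $z\ge0$,
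\begin{equation}\label{env}
\int\Psi(u)\Psi(u+z)\,du\le C(1+z)^{-3/2},\qquad\int_z^\infty\Psi^2\le C(1+z)^{-2}.
\end{equation}
Moreover $|\psi_{h_s,\delta}(u)|\le\delta^{x-1/2}\Psi(u/\delta)$.

Let $Y_i(t):=\int_{-\infty}^t\sigma_s\psi_{h_s,\delta}(i/N-s)\,dW_s$. It\^o's formula gives
\[
V_k=\frac1N\sum_{2k\le i\le N}\langle Y_i\rangle_1+M,\qquad M:=\frac2N\sum_{2k\le i\le N}\int_{-\infty}^1Y_i\,dY_i .
\]
For continuous martingales and $p\ge2$, the Burkholder--Davis--Gundy inequality in $L^p$ holds with constant $2\sqrt p$ \cite{CK}. Thus $\|Y_i(t)\|_p\le C\sqrt p\,\delta^x$. A second application, together with Minkowski's inequality and \eqref{env}, yields
\[
\|M\|_p\le Cp\,\delta^{2x}\Big(N^{-2}\sum_{0\le i,i'\le N}\big(1+|i-i'|/k\big)^{-3/2}\Big)^{1/2}\le Cp\,\delta^{2x+1/2}.
\]
With $p=\ln n$ we get $|M|\le C\delta^{2x+1/2}\ln n$ outside an event of probability $n^{-3}$.

In the bracket term we discard the integral over $s<0$, and we add the indices $i<2k$ and $i>N$. By \eqref{env}, each change costs $O(\delta^{2x+1})$. Consequently $|D_k-A_k|\le C\delta^{2x+1/2}\ln n$ for all $k$, outside an event of probability $n^{-2}$.

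For a general pair, apply this to $(h\vee x,\sigma)$ for all $x$ in a grid of mesh $1/\ln n$ starting at $H_-$. By the local property of stochastic integrals, the replacement does not change the observations on $\{\hm\ge x\}$. The largest grid point $x\le\hm$ satisfies $\delta^{2x}\le e^2\delta^{2\hm}$. This proves \eqref{good} for both designs, with $C\ln n$ in place of $\ln^2n$.

It remains to compare $A_k$ and $A_k^\circ$ for the random mesh. Let $I(y,\xi):=\int_0^1\sigma_s^2\mathbf 1_{\{h_s\le y\}}e^{-2\pi\ii\xi s}ds$. For $G(y):=\delta^{2y}\phi_y(2\pi jk)$ write $G(h_s)=G(H_+)-\int_{\hm}^{H_+}G'(y)\mathbf 1_{\{h_s\le y\}}dy$. Then \eqref{series} and \eqref{decay} give
\[
\max_k\frac{|A_k-A_k^\circ|}{\delta^{2\hm}}\le C\ln n\sum_{j\ne0}|j|^{-\beta_0}\Big(|I(H_+,jN)|+\int_{H_-}^{H_+}|I(y,jN)|\,dy\Big).
\]
Plancherel's theorem shows that $\E|I(y,jN)|^2\le2K^4/(|j|n)$. So the right side has expectation $O(n^{-1/2}\ln n)$. Since $n^{-1/2}\le\delta^{1/2}$, Markov's inequality completes the proof. \qed

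\subsubsection{Proof of Proposition \ref{reg}}

The process $X^x$ built from $(h\vee x,\sigma)$ satisfies $\|X^x_t-X^x_s\|_p\le C_p|t-s|^x$, because $\sup_H|g_H(\cdot+1)-g_H|\in L^2$. It agrees with $X$ on $\{\hm\ge x\}$. Kolmogorov's criterion, applied for rational $x$, shows that the H\"older exponent of $X$ is at least $\hm$.

Conversely, take $N=n$ and $k=\lfloor\sqrt n\rfloor$. On the event \eqref{good}, formula \eqref{reson} and $(\mathscr M_F)$ give
\[
V_{2k}\ge D_k\ge cF(\eps)\,\delta^{2\hm+2\eps}-C\delta^{2\hm+1/2}\ln^2n .
\]
Almost surely this holds for infinitely many $n$. Hence the exponent is at most $\hm+\eps$ for every $\eps\in(0,1/4)$. \qed

\subsubsection{Proof of Proposition \ref{theta}}

The right side of \eqref{obst} is at most $1/2$, and $v(\hf+\tau-y)\ge\max(\hf,r)$. For $z\ge1/2$, the function $\pi^{-1}\re\arcsin(v/z)$ is bounded and superharmonic in the right half-plane. It is harmonic off $[z,\infty)$, equals $1/2$ on $[z,\infty)$, and vanishes on the imaginary axis. By the Riesz decomposition \cite{Ra} it is the potential of a measure $\omega_z$ on $[z,\infty)$. We have $J(\omega_z)<1/(2z)$, and $J(\omega_z)=1/(\pi z)$ if $\gamma=0$. The measure $\omega_{1/2}$ satisfies \eqref{obst}, which gives both lower bounds on $\Theta$.

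For $y=\gamma$ and $u=\hf+\tau-\gamma$, the right side of \eqref{obst} equals $\sqrt{u^2-b^2}-(u-b)>0$. So \eqref{obst} forces $U^\omega\ge c$ on a fixed compact interval $I$ of positive length. Since $\int_IU^\omega\le C\int w^{-1}\omega(dw)\le CJ(\omega)$, we get $\inf J>0$. \qed

\subsection{Proof of the upper bounds}

We work on the event \eqref{good}, so the argument is deterministic. After a change on a null set, we may assume that $h\ge\hm$ everywhere and that the gap condition, if imposed, holds everywhere. Then $\hm$ is accepted, which gives the left inequalities in the theorems.

Let $x\ge\hm$ be accepted through $(h',\sigma')$. Let $\mu$ be the image of $a(h_s)\sigma_s^2\,ds$ on $[0,1]$ under $s\mapsto\hf-2(h_s-\hm)$. Define $\mu'$ from $(h',\sigma')$ in the same way, with the same $\hm$. Both measures live on $[-2,1/2]$.

\subsubsection{Two lemmas}

\begin{lem}\label{master}
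Let $0<\kappa<1/4$, $R\ge1/\kappa$ and $T:=(1-\kappa)\ln n$. For every $P(u)=\int_{[0,T]}e^{u\ell}m(d\ell)$,
\begin{equation}\label{mast}
\Big|\int P\,d(\mu-\mu')\Big|\le C\|m\|\ln^2n+C\sup_{\tau,y}\,n^{-(\tau+y)}\big|P(\hf+\tau-y)\big| .
\end{equation}
Here $\tau=\hm+\hf+r$ with $r<R$, and $y$ ranges over the values of $h-\hm$ and $h'-\hm$ on $[0,1]$ that are at most $1/4$. For the random mesh the last term is absent.
\end{lem}

\begin{proof}
Write $\delta=e^{-\ell}$ and $\tau_r=\hm+\hf+r$. If $\ell\le T$, then $k\ge n^\kappa/2$. By \eqref{reson}, the difference $A_k(h,\sigma)-A_k(h',\sigma')$, divided by $\delta^{2\hm+1/2}$, then equals $E(\ell)+o(1)$, where
\[
E(\ell):=\int e^{u\ell}(\mu-\mu')(du)+\sum_{r<R}\int n^{-(\tau_r+y)}e^{(1/2+\tau_r-y)\ell}\lambda_r(dy).
\]
The signed measures $\lambda_r$ satisfy $\|\lambda_r\|\le C$ and are carried by the values of $h-\hm$ and $h'-\hm$. For the random mesh we use $A_k^\circ$, and $\lambda_r=0$.

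By \eqref{good} and \eqref{acc}, $|E|\le3\ln^2n$ at the nodes $\ln(N/k)\in[2,T]$. These nodes have spacing $O(n^{-\kappa})$. Also $|E^{(j)}|\le C^{j+1}\sqrt n$ on $[0,T]$. So on a unit interval $I\subset[2,T]$, the Taylor polynomial $\Pi$ of degree $\lceil\ln n\rceil$ is within $1$ of $E$. Markov's inequality $\sup_I|\Pi'|\le2(\deg\Pi)^2\sup_I|\Pi|$ gives
\[
\sup_I|\Pi|\le C\ln^2n+Cn^{-\kappa}\ln^2n\,\sup_I|\Pi| .
\]
As $|E|\le C$ on $[0,2]$, we conclude that $|E|\le C\ln^2n$ on $[0,T]$.

Now integrate $E$ against $m$. The values $y>1/4$ contribute at most $C\|m\|$, because $0\le\hf+\tau_r-y\le\tau_r+y$ for them.
\end{proof}

The next lemma supplies the test functions.

\begin{lem}\label{faber}
Fix $H$, $\gamma$, $0<\vt<\Theta(H,\gamma)$, $\kappa>0$ and $R$. There are $\eta,r_0>0$ and an integer $S_0$ with the following property. For every large multiple $S$ of $S_0$ there is a function $Q(u)=\int_0^Se^{u\ell}q(\ell)\,d\ell$, with $q$ real and $|q|\le CS^2$, such that:
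\begin{itemize}
\item[(a)] $|Q|\le CS^4$ on $[-2,b]$;
\item[(b)] $|Q(u)|\le Ce^{S(\tau+y+\kappa/4)}$ whenever $y\in[\gamma,1/4]$, $|\tau-H-\hf-r|\le\eta$ for some $r<R$, and $u$ is real with $|u-(\hf+\tau-y)|\le\eta$;
\item[(c)] if $\gamma>0$, then $Q(\hf)\ge e^{\vt Sv_*}$;
\item[(d)] if $\gamma=0$ and $0\le z\le r_0$, then
\[
\sqrt z\,|Q(\hf-z)|\le2+C\sqrt z,\qquad\sqrt z\,Q(\hf+z)\ge2\sinh(\vt S\sqrt z)-C\sqrt z .
\]
\end{itemize}
If (b) is not required, every $\vt\in(0,1)$ is allowed.
\end{lem}

\begin{proof}
Take $\omega$ satisfying \eqref{obst} with $J(\omega)<1-\vt$. The kernel of $U^\omega$ is an increasing limit of continuous kernels with compact support in $w$. By compactness, one of them satisfies the constraints with $r<R$ up to an error smaller than $\kappa/4$. By truncation and weak approximation we can therefore replace $\omega$ by a finitely supported measure with rational masses, for which $J(\omega)<1-\vt$ and
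\begin{equation}\label{slack}
v(u)-U^\omega(v(u))<\tau+y+\kappa/4
\end{equation}
when $u=\hf+\tau-y$, $\tau=H+\hf+r$, $r<R$ and $y\in[\gamma,1/4]$. Since $U^\omega$ is lower semicontinuous, \eqref{slack} holds on the set described in (b) if $\eta$ is small. If (b) is not required we take $\omega=0$. Let $S_0$ be a common denominator of the masses.

Extend $v$ analytically to $\mathbb C\setminus[-b,b]$, with $v(u)=u+O(1/u)$. It maps $\{\re u>0\}\setminus[0,b]$ conformally onto the right half-plane. Define
\[
\Phi(u):=\frac{e^{Sv}}{v}\prod_{w}\Big(\frac{w-v}{w+v}\Big)^{S\omega(\{w\})},\qquad v=v(u).
\]
For large $S$, the function $\Phi$ is analytic outside $\mathcal K:=[0,b]\cup\{|u|\le S,\ \re u\le0\}$, and $e^{-Su}\Phi(u)=O(1/u)$ at infinity. Let $\Gamma$ be the boundary of the $S^{-2}$-neighbourhood of $\mathcal K$. We have
\[
|\Phi(\zeta)e^{-\ell\zeta}|\le C/|v(\zeta)|\le CS,\qquad\zeta\in\Gamma,\ 0\le\ell\le S .
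\]
Indeed, where $\re\zeta\ge0$ we have $0\le\re v\le C/S$, and the product has modulus at most one. Elsewhere $|\zeta|\ge S$, so the product and $S(v-\zeta)$ are bounded.

Put $q(\ell):=(2\pi\ii)^{-1}\oint_\Gamma\Phi(\zeta)e^{-\ell\zeta}d\zeta$. It is real by symmetry, and $|q|\le CS^2$. Integrating in $\ell$, and applying Cauchy's formula outside $\Gamma$ to $e^{-S\zeta}\Phi(\zeta)$, we find
\begin{equation}\label{cauchy}
Q(u)=\frac1{2\pi\ii}\oint_\Gamma\frac{\Phi(\zeta)}{\zeta-u}\,d\zeta+\Phi(u)\,\mathbf 1_{\{u\text{ outside }\Gamma\}} .
\end{equation}
The integral is $O(S^4)$ at all points occurring in (a), (b) and (c). For real $u>b$ we have $|\Phi(u)|=v^{-1}e^{S(v-U^\omega(v))}$, and for $\gamma>0$ we have $\Phi(\hf)=v_*^{-1}e^{Sv_*(1-J(\omega))}$. Together with \eqref{slack}, this proves (a), (b) and (c).

Let $\gamma=0$. The function $\varphi(v):=v-\int\ln\frac{w+v}{w-v}\,\omega(dw)$ is odd and analytic near $0$. It is imaginary on the imaginary axis, and $\varphi'(0)=1-J(\omega)>\vt$. Choose $r_0$ so small that $\re\varphi(v(u))\ge\vt\re v(u)$ on the closed disc $D$ with centre $1/2$ and radius $2r_0$. On $D$,
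\[
\Phi=\Sigma+e^{-S\varphi(v)}/v,\qquad\Sigma:=2\sinh(S\varphi(v))/v .
\]
The function $\Sigma$ is even in $v$, hence analytic on all of $D$.

For $|u-\hf|\le r_0$, use \eqref{cauchy} with $\Gamma$ deformed into the boundary of $\mathcal K\cup D$, the slit being traversed on both sides. On $\partial D$, the term $\Sigma$ contributes $\Sigma(u)$ and the other term contributes $O(1)$. On the rest of the contour the integrand is $O((1+|\zeta|)^{-2})$. Hence $Q(u)=\Sigma(u)+O(1)$. Finally,
\[
|\Sigma(\hf-z)|\le\frac2{\sqrt{z(1-z)}},\qquad\Sigma(\hf+z)\ge\frac{2\sinh(\vt S\sqrt z)}{\sqrt z},
\]
because $v(\hf-z)$ is imaginary, $v(\hf+z)\ge\sqrt z$, and $\sinh(y)/y$ is increasing. This proves (d).
\end{proof}

\subsubsection{The case of a general profile}

We prove Theorem \ref{main}(i). Choose $\vt_1\in(\vt,\Theta(H,0))$, $\kappa\in(0,1/4)$ and $\beta$ such that $1<\beta<(1-3\kappa)\vt_1/\vt$. Apply Lemma \ref{faber} with $\gamma=0$, $\vt_1$ and $R=\lceil1/\kappa\rceil$. Let $S$ be the largest multiple of $S_0$ below $\hf(1-3\kappa)\ln n$.

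Put $d:=4\rho_n(F,\vt)$, and suppose for a contradiction that $x\ge\hm+d/2$. Define
\[
P(u):=(e^z-1)\,n^{\kappa z}\,Q(\hf+z)^2,\qquad z:=u-\hf+d .
\]
This function has the form required in Lemma \ref{master}, with $\|m\|\le CS^6n^{d-\kappa/2}$. By (b) and $\tau+y\ge1/2$, the last term of \eqref{mast} is at most $Cn^{-3\kappa/4+\kappa d}$. The measure $\mu'$ is carried by $\{z\le0\}$, where $P\le0$. Therefore
\begin{equation}\label{contr}
\int P\,d\mu\le o(1).
\end{equation}

We now bound this integral from below. At time $s$ the variable $z$ equals $d-2(h_s-\hm)$. If $z\ge0$, then $P\ge0$. If $-r_0\le z\le0$, then (d) gives $|P|\le(2+C\sqrt{|z|})^2n^{-\kappa|z|}$. If $z<-r_0$, then (a) gives $|P|\le CS^8n^{-\kappa r_0}$. Since $a$ is positive and Lipschitz on $[H_-,H_+]$, it follows that for all $s$
\[
a(h_s)P\ge-(4+o(1))\,a(\hm).
\]

Let $\eps$ attain the minimum in \eqref{rho}. If $h_s\le\hm+\eps$, then $4L(\eps)^2/(\vt\ln n)^2\le z\le d$, and so $\vt_1S\sqrt z\ge\beta L(\eps)$. We use (d), the bound $L(\eps)\ge L(1)>0$, and $\sinh(\beta L)\ge\beta\sinh L$. Since $\sinh^2L=(1-F)/F$, we get for these $s$
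\[
a(h_s)P\ge(4\beta^2-o(1))\,a(\hm)\,\frac{1-F(\eps)}{F(\eps)} .
\]
Condition $(\mathscr M_F)$ now yields
\[
\int P\,d\mu\ge\big(4\beta^2-4-o(1)\big)\big(1-F(\eps)\big)\,a(\hm)\int_0^1\sigma_s^2\,ds\ge c .
\]
This contradicts \eqref{contr}. Hence $\widehat h_n\le\hm+2\rho_n(F,\vt)$. \qed

\subsubsection{The case of a gap}

We prove Theorem \ref{gap}(i). Now $h'$ avoids $(x,x+\gamma)$. Put $d:=2(x-\hm)$. By the previous proof, $d=o(1)$ if $\eta$ is small. Choose $\vt_1<\Theta(H,\gamma)$ and $\kappa\in(0,1/4)$ with $(1-2\kappa)\vt_1>\vt$. Apply Lemma \ref{faber} with $\vt_1$ and $R=\lceil1/\kappa\rceil$, and let $S$ be the largest multiple of $S_0$ below $(1-2\kappa)\ln n$. With $\tau_r=\hm+\hf+r$, set
\[
P(u):=\big(e^u-e^{1/2-d}\big)\,Q(u)\prod_{r<R}\big(e^u-e^{1/2+\tau_r}\big)\big(e^u-e^{1/2+\tau_r-d/2}\big).
\]
Here $\|m\|\le CS^3$. In the last term of \eqref{mast} we have $y\in\{0,d/2\}\cup[\gamma,1/4]$. The first two values contribute nothing, and by (b) the others contribute $O(1)$.

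Outside $[-2,b]$, the measure $\mu'$ can charge only the zero $\hf-d$ of $P$, while $\mu$ charges only $1/2$, with mass at least $c$. So \eqref{mast} and (a) give $|P(\hf)|\le C\ln^5n$. By (c), $|P(\hf)|\ge c\,d\,e^{\vt_1Sv_*}$. Hence $d\le n^{-\vt v_*}$. \qed

\medskip
For the random mesh the last term of \eqref{mast} is absent, so (b) is not needed. Both proofs then work for every $\vt<1$, which gives the upper bounds of Theorem \ref{rand}.

\subsection{Proof of the lower bounds}

Fix $H\in(H_-,H_+-1/4)$, and now write $\tau_r:=H+\hf+r$. We treat both theorems together. Theorem \ref{main} is the case $\gamma=0$, and Theorem \ref{gap} is the case $\gamma>0$, $F\equiv f$.

\subsubsection{An extremal inequality}

\begin{lem}\label{extr}
Let $\vt>\Theta(H,\gamma)$. There are $R$, $z_0>0$ and a compact set $Y\subset[\gamma,1/4]\setminus\{\hf-H\}$ with the following property. Suppose that $P(u)=\int_{[0,T]}e^{u\ell}m(d\ell)$ satisfies
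\begin{equation}\label{dual}
\|m\|\le1,\qquad|P|\le1\text{ on }[0,b],\qquad|P(\hf+\tau_r-y)|\le e^{T(\tau_r+y)}\quad(r<R,\ y\in Y).
\end{equation}
Then for $0\le z\le z_0$ and $e^{-Tz}\le\theta\le1$,
\[
|\theta P(\hf+z)-P(\hf)|\le M_T(z):=\begin{cases}\cosh(\vt T\sqrt z)-1+o(1)&\text{if }\gamma=0,\\ CTz\,e^{\vt Tv_*}&\text{if }\gamma>0,\end{cases}
\]
uniformly in $P$, $z$ and $\theta$ as $T\to\infty$. If $\vt>1$, one may take $Y=\emptyset$.
\end{lem}

\begin{proof}
Choose $\Theta(H,\gamma)<\vt'<\vt''<\vt$. Let $Y$ be $[\gamma,1/4]$ with the open $\iota$-neighbourhood of $\hf-H$ removed. The constraints \eqref{obst} with $r\ge R$ are met by the measure $\omega_R$ from the proof of Proposition \ref{theta}. For small $\iota$, those with $r<R$ and $y\notin Y$ are met by at most $R$ atoms of mass $1/\ln(1/\iota)$, one in each of the corresponding intervals of length $O(\iota)$. Taking $R$ large and then $\iota$ small, we obtain a measure $\omega^*$ which meets all these constraints and has $J(\omega^*)\le\vt'-\Theta(H,\gamma)$.

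Assume $P\not\equiv0$, and regard $P$ as a function of $v=v(u)$ in the right half-plane. Then $Pe^{-Tv}$ is bounded and has modulus at most one on the boundary. By the Phragm\'en--Lindel\"of principle,
\[
\Xi(v):=\min\big(1,\ \re v-T^{-1}\ln|P|\big)
\]
is nonnegative. It is also continuous and superharmonic.

Take the bounded solution of the Dirichlet problem in $\{\re v>0\}\setminus[1/2,\infty)$ with data $\Xi$ on the half-line and $0$ on the imaginary axis. It lies below $\Xi$ and agrees with $\Xi$ on the half-line, so it is superharmonic in the half-plane. By the Riesz decomposition it equals $U^\omega$ for a measure $\omega$ on $[1/2,\infty)$. By \eqref{dual}, $\omega$ meets the constraints \eqref{obst} with $r<R$ and $y\in Y$. Thus $\omega+\omega^*$ meets all of them, and $J(\omega)\ge1-\vt'$.

The function $w\ln|\frac{w+v}{w-v}|/\re v$ extends to a positive continuous function of $(v,1/w)$ on $\{|v|<1/2\}\times[0,2]$. Hence $U^\omega(v)\ge(1-\vt'')\re v$ for $\re v\ge0$ in a neighbourhood of $v_*$ which does not depend on $\omega$. We conclude that
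\begin{equation}\label{growth}
|P(u)|\le e^{\vt''T\re v(u)}\quad\text{in a fixed complex neighbourhood of }u=1/2 .
\end{equation}
If $\vt>1$, this holds with $\vt''=1$ simply because $\Xi\ge0$, and the last condition in \eqref{dual} is not needed.

For $\gamma>0$, the claim follows from \eqref{growth} and Cauchy's estimate on a small disc around $1/2$.

Let $\gamma=0$. If $z_0$ is small, $C_0$ is large and $T\sqrt z\ge C_0$, the claim follows from \eqref{growth} and the triangle inequality. If $T\sqrt z\le C_0$, then $\theta=1-o(1)$. By \eqref{growth}, the functions $\zeta\mapsto P(\hf+\zeta^2/T^2)$ are locally bounded as $T\to\infty$. Each of their limit points $G$ is even and entire, with $|G(\zeta)|\le e^{\vt''|\re\zeta|}$. Bernstein's inequality \cite[Ch.~11]{Bo} gives $|G^{(j)}(0)|\le(\vt'')^j$. Hence $|G(\zeta)-G(0)|\le\cosh(\vt''|\zeta|)-1$, and Montel's theorem completes the proof.
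\end{proof}

\subsubsection{Comparison of Gaussian laws}

Fix $\kappa>0$. We call a function $e$ on $[1/(4n),4]$ \emph{negligible} if
\[
|e^{(j)}(\delta)|\le Cn^{-\kappa/2}\,\delta^{2H+1/2-j},\qquad 0\le j\le3 .
\]

\begin{lem}\label{gauss}
Let $0=t_0<t_1<\dots\le1$ have spacings at least $1/n$. Let $Z^0$ and $Z^1$ be centred Gaussian vectors indexed by these times and vanishing at $0$. Suppose that $Z^1$ is the restriction of a process with stationary increments and spectral density $\mathsf s(\xi)\ge c(1+|\xi|)^{-2H-1}$. Suppose also that
\[
\E(Z^0_t-Z^0_{t'})^2-\E(Z^1_t-Z^1_{t'})^2=e(|t-t'|),\qquad t\ne t',
\]
with $e$ negligible. Then the total variation distance between the two laws is $O(n^{-\kappa/2}\ln n)$.
\end{lem}

\begin{proof}
Using a smooth dyadic partition of unity, we replace $e$ by an even function which vanishes near $0$, is unchanged on $[1/n,1]$, and is a sum of $O(\ln n)$ dyadic pieces. By scaling, each piece has Sobolev norm of order $2H+1\le3$ at most $Cn^{-\kappa/2}$. Thus
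\[
\int(1+|\xi|)^{4H+2}\,\widehat e(\xi)^2\,d\xi\le Cn^{-\kappa}\ln^2n .
\]
For real $a_i$ with sum zero, put $\varphi(\xi)=\sum a_ie^{\ii t_i\xi}$. The variance of $\sum a_iZ^1_{t_i}$ is $\int|\varphi|^2\mathsf s$. That of $\sum a_iZ^0_{t_i}$ differs from it by $-(4\pi)^{-1}\int|\varphi|^2\widehat e$. Diagonalise this difference in a basis $(\varphi_j)$ which is orthonormal in $L^2(\mathsf s)$. By the Cauchy--Schwarz inequality, the eigenvalues satisfy $d_j^2\le\int|\varphi_j|^2\widehat e^{\,2}/\mathsf s$.

All frequencies $t_i$ lie in $[0,1]$, so there is a fixed Schwartz function $\varpi$ with $\varphi_j=\varphi_j*\varpi$. Bessel's inequality gives
\[
\sum_j|\varphi_j(\xi)|^2\le\int\frac{|\varpi(\xi-\zeta)|^2}{\mathsf s(\zeta)}\,d\zeta\le C(1+|\xi|)^{2H+1}.
\]
Hence $\sum d_j^2\le Cn^{-\kappa}\ln^2n$. The Kullback--Leibler divergence is $\frac12\sum(d_j-\ln(1+d_j))\le\sum d_j^2$, and Pinsker's inequality applies.
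\end{proof}

\subsubsection{Construction of the two hypotheses}

Let $\vt>\Theta(H,\gamma)$. Put $\Delta:=2\rho_n(F,\vt)$ if $\gamma=0$, and $\Delta:=2n^{-\vt v_*}$ if $\gamma>0$. We construct two members of the class, with $\sigma\equiv1$ and with minimal exponents $H$ and $H-\Delta$, whose observations have total variation distance $o(1)$. Since $\alpha<1/2$, this implies $\mathcal R_n\ge\Delta/2$.

Choose $\vt_1>\Theta(H,\gamma)$ and $\kappa\in(0,1/4)$ such that $\beta:=(1+3\kappa)\vt_1/\vt<1$. Apply Lemma \ref{extr} with $\vt_1$, and then enlarge $R$ so that $R\ge1/\kappa$. Set
\[
T:=(1+3\kappa)\ln n,\qquad n':=n\lceil n^\kappa\rceil .
\]
Let $\nu$ be the measure on $[H-\Delta,H]$ with $\nu([H-\Delta,H-\Delta+\eps])=F(\eps)$ for $0\le\eps\le\Delta$.

\medskip\noindent\emph{Step 1: the cost of hiding $\nu$.} We claim that there is a constant $M$ with
\begin{equation}\label{cost}
\limsup_n\int M_T\big(2(H-x)\big)\,\nu(dx)<M<2\big(1-F(0)\big).
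\end{equation}
If $\gamma>0$, the integral tends to zero. If $\gamma=0$, then \eqref{rho} gives $\vt_1T\sqrt{2(\Delta-\eps)}\le2\beta L(\eps)$ for $\eps\le\Delta$. The integral is therefore at most $2\int_{[0,\Delta]}\sinh^2(\beta L)\,dF+o(1)$. If $F(0)>0$, this tends to $2F(0)\sinh^2(\beta L(0))<2(1-F(0))$. If $F(0)=0$, it tends to zero, because $2\sinh^2(\beta L)\le4F^{-\beta}$ and $\int_{[0,\Delta]}F^{-\beta}dF\le F(\Delta)^{1-\beta}/(1-\beta)$.

\medskip\noindent\emph{Step 2: duality.} Let $\mathcal U\subset C[0,T]$ be the absolutely convex hull of the unit ball and of the functions
\begin{equation}\label{gen}
\ell\mapsto e^{u\ell}\quad(u\in[0,b]),\qquad\ell\mapsto e^{-T(\tau_r+y)}e^{(1/2+\tau_r-y)\ell}\quad(r<R,\ y\in Y).
\end{equation}
The gauge of $\mathcal U$ is an equivalent norm on $C[0,T]$, and its dual unit ball is described by \eqref{dual}.

Let $\varrho$ be a fixed smooth probability density on $[0,1]$, translated by $\kappa\ln n$, and let $\widetilde\varrho(u):=\int e^{u\ell}\varrho(\ell)d\ell$. Then $\theta(z):=\widetilde\varrho(\hf)/\widetilde\varrho(\hf+z)$ lies in $[e^{-Tz},1]$ for $z\ge0$. By Lemma \ref{extr}, \eqref{cost} and the Hahn--Banach theorem, the function
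\[
\ell\mapsto\int\big(\theta(z)e^{(1/2+z)\ell}-e^{\ell/2}\big)\,\nu(dx),\qquad z=2(H-x),
\]
belongs to $M\mathcal U$. It is thus a finite combination of the functions \eqref{gen}, with absolute coefficients summing to at most $M$, plus a remainder bounded by $M$.

Evaluate this identity at $\ell+\ell'$, integrate against $\varrho(\ell')d\ell'$, and divide by $\widetilde\varrho(\hf)\ge n^{\kappa/2}$. The factor $\theta(z)$ disappears. The coefficient of $e^{u\ell}$ is multiplied by at most $n^{-\kappa(1/2-u)}$. The factor $e^{-T(\tau_r+y)}$ is multiplied by at most $Cn^{\kappa\tau_r}$, and so becomes $O(n^{-\kappa/2}(n')^{-(\tau_r+y)})$. The remainder and its first three derivatives become $O(n^{-\kappa/2})$.

Now put $\delta=e^{-\ell}$ and multiply by $\delta^{2H+1/2}$. For $\delta\in[1/(4n),4]$ we obtain
\begin{equation}\label{ident}
\int\delta^{2x}\nu(dx)-\|\nu\|\delta^{2H}=\int\delta^{2x}\lambda(dx)+\sum_{r<R}\int\delta^{2x}(n'\delta)^{-x-1/2-r}\lambda_r(dx)+e(\delta),
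\end{equation}
with $e$ negligible. The signed measures $\lambda$ and $\lambda_r$ have finite supports in $[H+\gamma,H+1/4]$ and $H+Y$ respectively, and
\begin{equation}\label{sizes}
\|\lambda\|\le M,\qquad|\lambda|([H+\eps,\infty))\le Mn^{-2\kappa\eps},\qquad\|\lambda_r\|\le Cn^{-\kappa/2}.
\end{equation}
Taking $\delta=1$ in \eqref{ident} shows that $\|\lambda^+\|-\|\lambda^-\|=O(n^{-\kappa/2})$.

\medskip\noindent\emph{Step 3: producing the resonance terms.} For $x\in H+Y$ we have $x\ne1/2$. The $R+1$ exponents $2x$ and $x+\hf+r$, $r<R$, in \eqref{exp} are then distinct, and their coefficients do not vanish. The generalised Vandermonde matrix formed by these exponents and the nodes $1,\dots,R+1$ is invertible. So there are complex numbers $b_{rj}(x)$, bounded on the compact set $H+Y$, such that for $r<R$ and $\xi\ge1$
\begin{equation}\label{isol}
\sum_{j=1}^{R+1}b_{rj}(x)\,\chi_x(2\pi j\xi)=\xi^{-x-1/2-r}+O(\xi^{-R}).
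\end{equation}
Again the remainder estimate persists after up to three applications of $\xi\partial_\xi$.

Put $B_r(x,s):=\re\sum_jb_{rj}(x)e^{2\pi\ii jn's}$. Let $\varsigma:=C\sum_r|\lambda_r|$, with a constant $C\ge\max_r\sup|B_r|$. By \eqref{cost} and Step 2,
\[
p_n:=1-\|\nu\|-\|\lambda^-\|-n^{-\kappa/4}\ge c>0 .
\]
Write $[x]$ for the unit mass at $x$. Let $H^*:=H$ if $\gamma=0$, and $H^*:=H_+$ if $\gamma>0$. Define
\begin{align*}
\pi^1_s&:=\nu+\lambda^-+p_n[H^*]+\varsigma+m_1[H_+],\\
\pi^0_s&:=\|\nu\|\,[H]+\lambda^++p_n[H^*]+\varsigma+\sum_{r<R}B_r(\cdot,s)\lambda_r+m_0(s)[H_+],
\end{align*}
where $m_1$ and $m_0(s)$ make the total masses equal to one. Both numbers are $n^{-\kappa/4}+O(n^{-\kappa/2})$, so $\pi^0_s$ and $\pi^1_s$ are probability measures. The difference $m_0(s)-m_1$ is a trigonometric polynomial in $n's$ of degree at most $R+1$, with coefficients $O(n^{-\kappa/2})$.

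For $i=0,1$ let $Z^i$ be the centred Gaussian process with covariance
\begin{equation}\label{limcov}
\int_\R\int\big(g_x(t-s)-g_x(-s)\big)\big(g_x(t'-s)-g_x(-s)\big)\,\pi^i_s(dx)\,ds .
\end{equation}
The measure $\pi^1_s$ does not depend on $s$ and has an atom of mass at least $c$ in $[H-\Delta,H]$. So $Z^1$ is a superposition of independent fBms and satisfies the spectral condition of Lemma \ref{gauss}.

Since $n$ divides $n'$, we can compute the variance of an increment of $Z^0$ between grid points at distance $\delta$ from \eqref{four}. A mode $e^{2\pi\ii jn's}[x]$ of $\pi^0_s$ contributes $\delta^{2x}\chi_x(2\pi jn'\delta)$ if $j\ne0$, and $\delta^{2x}$ if $j=0$. By \eqref{ident} and \eqref{isol}, the increment variances of $Z^0$ and $Z^1$ differ by three terms. The first is the negligible function in \eqref{ident}. The second comes from the remainder in \eqref{isol}, and is negligible because of \eqref{sizes} and $(n'\delta)^{-R}\le C/n$. The third comes from $(m_0-m_1)[H_+]$, and is negligible because $2H_+>2H+1/2$. By Lemma \ref{gauss}, the laws of $Z^0$ and $Z^1$ on the grid have total variation distance $o(1)$.

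\medskip\noindent\emph{Step 4: the Hurst functions.} The supports of $\pi^0_s$ and $\pi^1_s$ start at $x_0:=H$ and $x_1:=H-\Delta$. We check that
\begin{equation}\label{marg}
\pi^i_s([x_i,x_i+\eps])\ge F(\eps),\qquad0\le\eps\le1 .
\end{equation}
If $\gamma>0$, then $\pi^i_s$ has mass $f$ at $x_i$ and the rest on $[H+\gamma,H_+]$. So \eqref{marg} and the gap condition hold.

If $\gamma=0$, fix $\eps_1>0$ such that $F(\eps_1)\le F(0)+p_n$ for all large $n$. For $\eps\le\eps_1$, inequality \eqref{marg} follows from the definition of $\nu$ and the atom at $H$. For $\eps>\eps_1$, its left side is $1-o(1)\ge F(1)$ by \eqref{sizes}.

With $n$ fixed, cut the line into the cells $[j/l,(j+1)/l)$, $j\in\Z$. On each cell let $h^i$ run through the rescaled quantile function of $\pi^i_{j/l}$. By \eqref{marg}, the pair $(h^i,1)$ belongs to the class, and its minimal exponent is $x_i$. The integrand in \eqref{limcov} is continuous in $(s,x)$ except at three values of $s$, and it has an integrable envelope. The map $s\mapsto\pi^i_s$ is continuous in total variation. Hence, as $l\to\infty$, the covariance of the It\^o mBm converges to \eqref{limcov}. The limiting matrices at the nonzero observation times are nondegenerate, so the laws of the observations converge in total variation. A sufficiently large $l=l(n)$ gives the required pair.

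If $\gamma=0$, we may further replace $h^i(s)$ by $\inf_{s'}\{h^i(s')+l'|s-s'|\}$. This function is continuous and lies between $x_i$ and $h^i$, so it still belongs to the class. It converges to $h^i$ almost everywhere as $l'\to\infty$, and the covariances converge too. This proves Theorems \ref{main}(ii) and \ref{gap}(ii). \qed

\subsubsection{General designs}

Let $\vt>1$. We repeat the construction with $\vt_1>1$ and $Y=\emptyset$, as Lemma \ref{extr} permits. Then $\lambda_r=0$, neither measure $\pi^i_s$ depends on $s$, and both $Z^i$ have stationary increments. Lemma \ref{gauss} now applies, with the same constant, to every set of observation times with spacings at least $1/n$. The functions $h^i$ of Step 4 do not depend on the realised design. By dominated convergence, the total variation distance averaged over the design is $o(1)$ once $l$ and $l'$ are large enough. This completes the proof of Theorem \ref{rand}. \qed

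\end{document}
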